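# Arithmetic Limits of the Scalable Gaussian Information Bottleneck with Non-Degraded Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the scalable information bottleneck, an encoder describes an observation in $T$ stages, and each decoder combines the descriptions received so far with its own side information. For Gaussian vectors of dimension $m$, Mahvari, Kobayashi and Zaidi proposed a log-determinant formula for the relevance-complexity region. We ask how far such formulas can reach when the side information is not degraded. For $m=1$ we give one that holds for every $T$ and all noise correlations. For $m\ge2$ and $T\ge4$ we prove that none exists. Every finite expression built from matrix operations, logarithms and finite-dimensional optimizations misses the minimum sum complexity by a fixed fraction on instances of arbitrarily large relevance. The obstruction is arithmetic. We construct a family of models, specified by $T-3$ real slopes, in which a common relevance target $\Delta$ grows with the source and noise powers. Its minimum sum complexity is $2\Delta+O(1)$ if and only if all slopes are algebraic. For almost all slopes it is $2\Delta+\Theta(\Delta^{1-1/(T-2)})$. The lower bounds hold for all block codes.

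## I. Introduction

A useful representation of data should be short and should retain what matters for prediction. The Information Bottleneck (IB) method [2] measures the first property by the rate spent on describing an observation $Y$, called complexity. It measures the second by the information that the description carries about a target $X$, called relevance. For Gaussian vectors, the optimal tradeoff is often a finite-dimensional log-determinant program. This is so for a single encoder [3], with decoder side information [4], and for distributed encoders with conditionally independent observations [5].

Mahvari, Kobayashi and Zaidi [1] proposed such a program for a *scalable* model with $T$ stages. The encoder sees $Y=X+W_0$, decoder $t$ sees $Y_t=X+W_t$, and the noises $W_0$ and $W_t$ may be correlated. Their general formulation assumes degraded side information. Their Gaussian model is specified by two other conditions: the covariances of the $W_t$ are ordered, and the $Y_t$ are independent given $Y$. Since the noises are correlated, these conditions allow different decoders to know different directions of $Y$.

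We examine whether an analytic characterization is possible in that generality. For scalar sources it is, with no ordering assumption (Theorem 4). For vector sources and four or more stages it is not (Corollary 3). We exhibit models with equal side information noise covariances, in which each decoder needs fine information about one linear form in two coordinates of $Y$. Two descriptions nearly serve all decoders. Theorem 1 bounds the additional complexity from both sides in terms of how small an integer polynomial can be at the slopes of these forms. In the scaling of Corollary 2, the additional complexity stays bounded exactly when the slopes are algebraic. Our examples are not degraded. We make no claim about degraded vector models, or about vector models with $T\le3$.

The closest source coding results concern quadratic distortion. Degraded side information was treated in [6] and, for vectors, in [7]. Scalar side information in arbitrary order was treated in [8], and some non-degraded vector instances in [9]. Gaussian test channels are optimal in these solved cases. Modular codes are known to beat Gaussian random codes in other networks [10], [11]. Sensitivity to rational coefficients is known for interference channels [12], and a recent preprint addresses the uncomputability of Gaussian network capacity [13].

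Our encoder uses the monomial construction of real interference alignment [14], which also appears in [15]. Limits of this construction were proved for vector space schemes in [16] and for finite subsets of $\mathbb R$ in [17]. We need a bound that holds for arbitrary codes at finite resolution and does not weaken with the block length. We obtain it from the fibring inequality and the penalized minimization of Gowers, Green, Manners and Tao [18]. Raghavan [19] used these tools to control iterated sums, and our choice of minimizer is modeled on Petridis [20].

## II. Problem Formulation

Let $X\sim\mathcal N(0,\Sigma_x)$ take values in $\mathbb R^m$, and let
$$Y=X+W_0,\qquad Y_t=X+W_t,\qquad t\in[T]. \tag{1}$$
The noises are centered, jointly Gaussian and independent of $X$. Their covariances are $\Sigma_0$ and $\Sigma_t$, and $\Sigma_{t0}=\mathbb E[W_tW_0^{\mathsf T}]$. The covariances of $X$ and of each pair $(W_0,W_t)$ are nonsingular. Samples are i.i.d. over time, and logarithms are natural.

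**Definition 1.** A code of length $n$ consists of finite-valued descriptions $M_t=\phi_t(Y^n)\in\mathcal M_t$ for $t\in[T]$. Decoder $t$ observes $M^t=(M_1,\dots,M_t)$ and $Y_t^n$.

**Definition 2.** The relevance-complexity region is the closure of the set of nonnegative tuples $(\Delta_t,R_t)_{t\in[T]}$ for which some code satisfies
$$\Delta_t\le\tfrac1nI(X^n;M^t,Y_t^n),\qquad R_t\ge\tfrac1n\log|\mathcal M_t|,\qquad t\in[T]. \tag{2}$$
The *sum complexity* $R(\Delta)$ is the infimum of $\sum_tR_t$ over tuples in the region with $\Delta_1=\dots=\Delta_T=\Delta$.

This agrees with [1, Definition 2], since a decoder may output its posterior on $X^n$. The variables in [1] are complex. For real covariance matrices, a complex sample is a pair of independent real samples, so the complex region is twice ours.

**Definition 3.** A set or function is a *closed formula* if it is first-order definable, with real constants, in $(\mathbb R,+,\cdot,<,\exp)$.

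This class is very broad. It allows matrix products, inverses, determinants, logarithms and semidefinite constraints. It is closed under limits, closures, convex hulls, and optimization over finitely many matrices of fixed size. For fixed $m$ and $T$, it contains the expression in [1, Theorem 1]. It also contains every single-letter bound evaluated with a fixed number of jointly Gaussian auxiliaries of fixed dimension.

**Remark 1.** The region depends only on the laws of the triples $(X,Y,Y_t)$. Moreover, the Markov chain $(X,Y)-Y_2-Y_1$ of [1, Section II] and the conditional independence of [1, Section III] exclude each other in model (1). Indeed, the chain and $\operatorname{cov}(Y_t,X)=\Sigma_x$ force $Y_1$ to be $Y_2$ plus independent noise. Then $\operatorname{cov}(Y_1,Y_2|Y)=\operatorname{cov}(Y_2|Y)\ne0$. We do not assume the Markov chain.

## III. Scalable Vector Gaussian IB Without Degradedness

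### A. System Model and Main Result

Fix $m\ge2$, $T\ge4$ and slopes $\boldsymbol\lambda=(\lambda_4,\dots,\lambda_T)\in[1,2]^{T-3}$, and put $\lambda_3=1$. Define
$$a_1=(1,0),\qquad a_2=(0,1),\qquad a_t=(1,\lambda_t)\quad(t\ge3),$$
padded with zeros to vectors in $\mathbb R^m$. Let $\ell_t=a_t/|a_t|$. Choose any unit vectors $g_t\ne\ell_t$, for instance $g_t=-\ell_t$. For $\sigma\ge2$ and $P\ge\sigma^6$, set
$$\Sigma_x=\sigma^2I,\qquad\Sigma_0=PI,\qquad\Sigma_t=(P+1)I,\qquad\Sigma_{t0}=P\,g_t\ell_t^{\mathsf T}. \tag{3}$$

Let $U,V$ be the first two coordinates of $Y$, and let $L_t=a_t^{\mathsf T}Y$. Thus $L_1=U$, $L_2=V$, and $L_t=U+\lambda_tV$ for $t\ge3$. The useful part of $Y_t$ is
$$S_t=|a_t|\,g_t^{\mathsf T}Y_t=L_t+b_t^{\mathsf T}X+N_t,\qquad b_t=|a_t|(g_t-\ell_t)\neq0, \tag{4}$$
where $N_t\sim\mathcal N(0,|a_t|^2)$ is independent of $(X,Y)$. Decoder $t$ therefore knows $L_t$ to a precision of about $\sigma$, and it learns about $X$ by learning $L_t$ more finely.

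For a nonzero $f\in\mathbb Z[x_4,\dots,x_T]$, define the size
$$s(f)=1+\deg f+\log\|f\|_1,$$
where $\|f\|_1$ is the sum of the absolute values of the coefficients. Note that $s(f^k)\le k\,s(f)$. Define
$$s_{\boldsymbol\lambda}(\sigma)=\min\{s(f):0<|f(\boldsymbol\lambda)|\le1/\sigma\}, \tag{5}$$
with $\min\emptyset=\infty$. This is essentially the inverse of Mahler's order function (see [21]).

**Theorem 1.** *Consider model (3).*

1. *There are $c,C>0$, depending only on $m$ and $T$, such that $R(\Delta)\ge2\Delta-C$ for all $\Delta\ge0$, and*
$$R(\Delta)\ge2\Delta+\frac{c\,\Delta}{s(f)}-C \tag{6}$$
*for every integer polynomial $f$ with $\sigma/\sqrt P\le|f(\boldsymbol\lambda)|\le1/\sigma$.*

2. *There are $C'$ and $\sigma_0$, depending only on $\boldsymbol\lambda$ and the $g_t$, such that for $\sigma\ge\sigma_0$ and $0\le\Delta\le\frac12\log\sigma$,*
$$R(\Delta)\le2\Delta+\frac{C'\Delta}{s_{\boldsymbol\lambda}(\sigma)}+C'. \tag{7}$$
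*This is achieved with $R_1=R_2$ and $R_3=\dots=R_T=0$.*

*Proof:* See Appendix A. ∎

Once $P$ is large enough, a minimizer in (5), if there is one, is admissible in (6). In the range of part 2, the two bounds then determine $R(\Delta)-2\Delta$ up to multiplicative and additive constants for *every* $\boldsymbol\lambda$. The next result ties $P$ and $\Delta$ to $\sigma$.

**Corollary 2.** *Fix $\boldsymbol\lambda$ and the $g_t$. Let $P=\sigma^6$ and $\Delta=\frac12\log\sigma$, and let $\sigma\to\infty$.*

1. *If all slopes are algebraic, then $R(\Delta)=2\Delta+O(1)$.*
2. *If $\mathbb Q(\boldsymbol\lambda)$ has transcendence degree $d\ge1$, then $\limsup\,(R(\Delta)-2\Delta)/\Delta^{d/(d+1)}>0$.*
3. *For Lebesgue-almost every $\boldsymbol\lambda$, $R(\Delta)=2\Delta+\Theta\big(\Delta^{1-1/(T-2)}\big)$.*

**Corollary 3.** *Fix $m\ge2$ and $T\ge4$. Let $\lambda_4=\dots=\lambda_T=\lambda$, $P=\sigma^6$ and $\Delta=\frac12\log\sigma$. Every closed formula $F(\lambda,\sigma)$ satisfies*
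$$\limsup_{\sigma\to\infty}\ \sup_{\lambda\in[1,2]}\frac{|F(\lambda,\sigma)-R(\Delta)|}{\Delta}>0. \tag{8}$$
*In particular, the relevance-complexity region of (1) is not a closed formula in the covariances, even when $\Sigma_1=\dots=\Sigma_T$.*

*Proof:* Both corollaries are proved in Appendix B. ∎

**Remark 2.** Model (3) meets the ordering condition of [1, Section III] with equality. If $m\ge T$ and $\sigma^2\ge5T$, then the $g_t$ and the joint law can be chosen so that the $Y_t$ are also independent given $Y$ (Appendix C). Hence, for $m\ge T\ge4$, those two conditions alone do not imply [1, Theorem 1] or any other closed formula for the region.

### B. Examples

Take $m=2$ and $T=4$ in the scaling of Corollary 2. The decoders are interested in $U$, $V$, $U+V$ and $U+\lambda V$.

For $\lambda=3/2$, the encoder can send $\lfloor U\rfloor$ and $\lfloor V\rfloor$ modulo an integer $Q\approx e^\Delta$. Up to bounded carries, these residues also give $U+V$ and $2U+3V$ modulo $Q$. This explains why the excess $R(\Delta)-2\Delta$ is bounded. It is also bounded for $\lambda=\sqrt2$, but it is unbounded for $\lambda=\pi/2$. For almost every $\lambda$ it has order $\sqrt\Delta$.

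The excess can be almost linear. Let $\lambda=1+\sum_j2^{-n_j}$, where $n_1=1$ and $n_{j+1}=2^{n_j}$. Apply (6) with $f(x)=2^{n_j}x-\lfloor2^{n_j}\lambda\rfloor$ and $\sigma=1/f(\lambda)$. Along this sequence, the excess is at least a constant times $\Delta/\log\Delta$.

## IV. Scalable Scalar Gaussian IB

We now show that the condition $m\ge2$ in Corollary 3 is necessary. Let $m=1$, and put
$$\alpha_t=1/\operatorname{var}(Y|Y_t),\qquad\beta_t=1/\operatorname{var}(Y|X,Y_t).$$
List the distinct values among these $2T$ numbers as $\gamma_1<\dots<\gamma_K$, and let $\gamma_{K+1}=\infty$. For $q\ge0$, define
$$r_k(q)=\frac12\log\frac{1+q/\gamma_k}{1+q/\gamma_{k+1}}.$$

**Theorem 4.** *For $m=1$, any $T$ and any noise correlations in (1), the relevance-complexity region consists of the nonnegative tuples satisfying*
$$\sum_{l=1}^tR_l\ge\sum_{k=1}^Kr_k(q_{t,k}),\qquad\Delta_t\le I(X;Y_t)+\sum_{k:\ \alpha_t\le\gamma_k<\beta_t}r_k(q_{t,k}) \tag{9}$$
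*for all $t\in[T]$, for some array $q_{t,k}\ge0$ that is nondecreasing in both indices.*

*Proof:* See Appendix D. ∎

**Remark 3.** All Gaussian observations of a scalar $Y$ are ordered by their precision, and this drives the proof. The entry $q_{t,k}$ is the precision that the first $t$ descriptions add for an observer who already has precision $\gamma_k$.

## Appendix A: Proof of Theorem 1

### 1. Achievability

In this part, constants $C$ depend only on $\boldsymbol\lambda$ and the $g_t$, and $\sigma$ is large.

*Monomials.* Choose a transcendence basis $\tau=(\tau_1,\dots,\tau_d)$ of $\mathbb Q(\boldsymbol\lambda)$ among the slopes, with $d=0$ allowed. Choose a basis $(\omega_i)$ of $\mathbb Q(\boldsymbol\lambda)$ over $\mathbb Q(\tau)$ consisting of monomials in the slopes. The set
$$\mathcal B_k=\{\tau_1^{j_1}\cdots\tau_d^{j_d}\,\omega_i:\ 0\le j_1,\dots,j_d<k\}$$
is linearly independent over $\mathbb Q$ and has $k^d|\mathcal B_1|$ elements.

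Clearing denominators gives a nonzero $\zeta\in\mathbb Z[\tau]$ such that $\zeta\lambda_t\omega_i\in\sum_j\mathbb Z[\tau]\,\omega_j$ for all $i$ and all $t\ge3$. Hence there is a constant $k_0$ with the following property.

(∗) For $\beta\in\mathcal B_k$ and $t\in[T]$, the form $\zeta\beta L_t$ is an integer combination of the forms $\beta'U$ and $\beta'V$ with $\beta'\in\mathcal B_{k+k_0}$. The absolute values of the coefficients sum to at most $C$. For $t=1$ only $U$ occurs.

*Separation.* Put $s=\min\{s_{\boldsymbol\lambda}(\sigma),\log\sigma\}$, $k=\lfloor\varepsilon s\rfloor$ and $Q=2^k$, where $\varepsilon\le1/20$ is a small constant. Then $Q\le\sigma^{1/20}$. Only finitely many polynomials have size below a given bound, so $k\to\infty$ as $\sigma\to\infty$.

Let $x=\zeta\sum_{\beta\in\mathcal B_k}j_\beta\beta$, with integers $|j_\beta|\le Q$ that are not all zero. Then $x\ne0$, and $x=f(\boldsymbol\lambda)$ with $s(f)\le Ck$. For small $\varepsilon$ we have $20s(f)<s$. Therefore $s(f^{20})<s_{\boldsymbol\lambda}(\sigma)$. Together with $|x|\le e^{s(f)}$, this gives
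$$\sigma^{-1/20}<|x|\le\sigma^{1/20}. \tag{10}$$
The numbers with $0\le j_\beta<Q$ are thus $\sigma^{-1/20}$-separated, and counting them yields $Q^{|\mathcal B_k|}\le3\sigma^{1/10}$. We can therefore choose a positive integer $r$ such that $\nu=r|\mathcal B_k|$ satisfies
$$\tfrac13\sigma^{7/10}\le Q^\nu\le\sigma^{4/5}. \tag{11}$$

*Encoder.* The block length is one. For numbers $\theta_1,\dots,\theta_r\in[0,\sigma^{-1/20}]$ to be chosen below, let
$$M_1=\big(\lfloor\theta_l\beta U\rfloor\bmod Q\big)_{l,\beta},\qquad M_2=\big(\lfloor\theta_l\beta V\rfloor\bmod Q\big)_{l,\beta},$$
where $l\in[r]$ and $\beta\in\mathcal B_{k+k_0}$. The later descriptions are empty. Thus
$$R_1=R_2=(1+k_0/k)^d\,\nu\log Q. \tag{12}$$

*Relevance.* Let $\xi$ range over the $\nu$ numbers $\theta_l\zeta\beta$ with $l\in[r]$ and $\beta\in\mathcal B_k$. By (10), $|\xi|\le1$. Put $\Phi_t=(\lfloor\xi L_t\rfloor\bmod Q)_\xi$.

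By (∗), $M^t$ determines each component of $\Phi_t$ up to a bounded carry, so $H(\Phi_t|M^t)\le C\nu$. The pair $(X,S_t)$ determines $L_t+N_t$. The integer $\lfloor\xi L_t\rfloor-\lfloor\xi(L_t+N_t)\rfloor$ has bounded second moment, so $H(\Phi_t|X,S_t)\le C\nu$. Hence
$$I(X;M^t,Y_t)\ge I(X;\Phi_t|S_t)-H(\Phi_t|M^t)\ge H(\Phi_t|S_t)-C\nu. \tag{13}$$

Given $S_t$, the variable $L_t$ is Gaussian with variance
$$v_t=\operatorname{var}(S_t|L_t)\,\frac{\operatorname{var}L_t}{\operatorname{var}S_t}\ge\tfrac12\operatorname{var}(S_t|Y)\ge\tfrac14|b_t|^2\sigma^2.$$
The difference of two independent samples from this conditional law is $D\sim\mathcal N(0,2v_t)$. If the samples give the same $\Phi_t$, then each $\xi D$ is within $1$ of a multiple of $Q$. This implies
$$\Big|\frac2Q\sum_{j=0}^{Q/2-1}e^{2\pi ij\xi D/Q}\Big|\ge\frac2\pi .$$
Square these inequalities, multiply over $\xi$, and take the expectation over $D$. For every value of $S_t$, the collision probability is at most
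$$p_t=(\pi/2)^{2\nu}\ \mathbb E\exp\Big(-\frac{4\pi^2v_t}{Q^2}\Big(\sum_l\theta_lx_l\Big)^2\Big).$$
Here $x_l=\zeta\sum_{\beta\in\mathcal B_k}(j_{l,\beta}-j'_{l,\beta})\beta$, and all the $j$ and $j'$ are independent and uniform on $\{0,\dots,Q/2-1\}$.

Draw the $\theta_l$ independently and uniformly from $[0,\sigma^{-1/20}]$. All $x_l$ vanish with probability $(2/Q)^\nu$. If some $x_l\ne0$, then integrating over that $\theta_l$ bounds the mean of the exponential by
$$\frac{\sigma^{1/20}Q}{2\sqrt{\pi v_t}\,|x_l|}\overset{(a)}\le C\sigma^{-17/20}\overset{(b)}\le Q^{-\nu},$$
where (a) uses (10) and (b) uses (11). So some choice of the $\theta_l$ gives $\sum_tp_t\le2T(\pi^2/(2Q))^\nu$.

Entropy is at least minus the logarithm of the collision probability. By (13), every decoder then has relevance at least $\Delta_0=\nu(\log Q-C)$. By (11), $\Delta_0\ge\frac12\log\sigma$ for large $\sigma$. By (12), $R_1+R_2\le(2+C/k)\Delta_0$. Time sharing with the empty code gives $R(\Delta)\le(2+C/s)\Delta$ for $\Delta\le\frac12\log\sigma$, which implies (7).

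### 2. Two lemmas

A *conditioned vector* $\mathsf A=(A|\Xi)$ is a random vector $A\in\mathbb R^n$ with finite second moment, together with a side variable $\Xi$, such that $h(\mathsf A):=h(A|\Xi)$ is finite. A sum of conditioned vectors always uses independent copies and is conditioned on all their side variables. We write $(\mathsf A|\mathsf A+\mathsf B)$ for $A$ conditioned on $A+B$ and on both side variables. Define
$$\mathsf D(\mathsf A,\mathsf B)=h(\mathsf A+\mathsf B)-h(\mathsf B),\qquad\delta_a(\mathsf A)=\mathsf D(a\mathsf A,\mathsf A)\quad(a\ne0).$$
Thus $\mathsf D(\mathsf A,\mathsf B)$ equals $I(A;A+B)$ given the side variables. It is nonnegative, and a common dilation of its arguments leaves it unchanged.

**Lemma 5** ([22], [18]). *For conditioned vectors $\mathsf A,\mathsf B,\mathsf C$,*
$$\mathsf D(\mathsf A,\mathsf B+\mathsf C)\le\mathsf D(\mathsf A,\mathsf B)\le\mathsf D(\mathsf A+\mathsf C,\mathsf B), \tag{14}$$
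$$\mathsf D(\mathsf A,\mathsf C)\le\mathsf D(\mathsf A+\mathsf B,\mathsf C)\le\mathsf D(\mathsf B,\mathsf C)+\min\{\mathsf D(\mathsf A,\mathsf B),\mathsf D(\mathsf A,\mathsf C)\}, \tag{15}$$
$$h(\mathsf A+\mathsf B)+h(\mathsf A|\mathsf A+\mathsf B)=h(\mathsf A)+h(\mathsf B), \tag{16}$$
$$\delta_a(\mathsf A+\mathsf B)+\delta_a(\mathsf A|\mathsf A+\mathsf B)\le\delta_a(\mathsf A)+\delta_a(\mathsf B). \tag{17}$$

*Proof:* The first inequality in (14) is data processing. The second holds because an independent summand cannot decrease entropy. Next, (15) follows from (14) and the identity $\mathsf D(\mathsf A+\mathsf B,\mathsf C)=\mathsf D(\mathsf B,\mathsf C)+\mathsf D(\mathsf A,\mathsf B+\mathsf C)$. Equation (16) is the chain rule.

For (17), let primes denote independent copies, and put $S=(A+B)+a(A'+B')$. Given all side variables,
$$\begin{aligned}h(A+aA')+h(B+aB')&=h(S)+h(A+aA'|S)\\&\ge h(S)+h(A+aA'|A+B,A'+B').\end{aligned}$$
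Subtracting (16) finishes the proof. ∎

Put $\kappa(\mathsf A)=\sum_{t=3}^T\delta_{-\lambda_t}(\mathsf A)$. The next lemma is the main step of the converse. Its constant does not depend on $n$.

**Lemma 6.** *Let $Z\in\mathbb R^n$ have finite second moment and finite entropy. For every integer polynomial $f$ with $\eta=f(\boldsymbol\lambda)\ne0$,*
$$\delta_\eta(Z)\le18\,s(f)\,\kappa(Z).$$

*Proof:* Let $\nu=\|f\|_1$, $r=\lceil\log_2(\nu^2+1)\rceil$ and $J=\deg f+r+1$. Then $J\le3s(f)$.

*Step 1: choice of a side variable.* Define
$$\Gamma(\mathsf A)=\kappa(\mathsf A)-\frac{h(\mathsf A)}{2J}.$$
Over all conditioned vectors $(Z|\Xi)$ with the given $Z$, this functional is at least $-h(Z)/(2J)$. Fix $\epsilon>0$. Choose $\mathsf Z_0=(Z|\Xi)$ within $\epsilon$ of the infimum and with $\Gamma(\mathsf Z_0)\le\Gamma(Z)$. The last condition reads
$$\kappa(\mathsf Z_0)+\frac{I(Z;\Xi)}{2J}\le\kappa(Z). \tag{18}$$
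For every conditioned vector $\mathsf B$ and every $a\ne0$,
$$\Gamma(\mathsf B+a\mathsf Z_0)\overset{(a)}\le\Gamma(\mathsf B)+\Gamma(a\mathsf Z_0)-\Gamma(a\mathsf Z_0|a\mathsf Z_0+\mathsf B)\overset{(b)}\le\Gamma(\mathsf B)+\epsilon. \tag{19}$$
Here (a) follows from (16) and (17). For (b), dilation by $a$ shifts $\Gamma$ by a constant, and $(a\mathsf Z_0|a\mathsf Z_0+\mathsf B)$ is the dilate of another competitor $(Z|\Xi')$.

*Step 2: slow growth of sums.* Define
$$\mathsf Z_{j+1}=\mathsf Z_j-\sum_{t=3}^T\lambda_t\mathsf Z_j^{(t)},$$
where the $\mathsf Z_j^{(t)}$ are independent copies of $\mathsf Z_j$. Put $x_j=h(\mathsf Z_j)-h(\mathsf Z_0)$, which is nondecreasing in $j$.

On expansion, $\mathsf Z_j$ has one copy of $\mathsf Z_0$ for each word of length $j$ in the $T-1$ letters $1,-1,-\lambda_4,\dots,-\lambda_T$. The coefficient of that copy is the product of the letters. Start from the all-ones word and apply (19) to each other word. For $j\le J$, this gives $\Gamma(\mathsf Z_j)\le\Gamma(\mathsf Z_0)+\epsilon'$, where $\epsilon'=T^J\epsilon$. Hence, for $j<J$,
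$$x_{j+1}-x_j\overset{(a)}\le\kappa(\mathsf Z_j)\overset{(b)}\le\kappa(Z)+\frac{x_J}{2J}+\epsilon',$$
where (a) uses (15) and (b) uses (18). Summing over $j<J$ yields
$$x_J\le2J(\kappa(Z)+\epsilon'). \tag{20}$$
Every nonempty sub-sum of $\mathsf Z_J$ has entropy at most $h(\mathsf Z_0)+x_J$.

*Step 3: the dilate by $\eta$.* Write $\eta=u_1+\dots+u_\nu$, where each $u_i$ is plus or minus a monomial in the slopes of degree at most $\deg f$. Let $\mathsf B_1,\dots,\mathsf B_\nu$ be independent, each a sum of $\nu$ copies of $\mathsf Z_0$. Put $\mathsf B=\sum_iu_i\mathsf B_i$.

Both $\mathsf Z_0+\mathsf B$ and $\mathsf Z_0+\mathsf B_1$ are sub-sums of $\mathsf Z_J$. Indeed, each has at most $\nu^2+1\le2^r$ terms, and we can assign distinct words to these terms. The first $\deg f$ letters produce the monomial up to sign. The next $r$ letters form a label in $\{1,-1\}^r$. The last letter corrects the sign.

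It follows that $\mathsf D(\mathsf B,\mathsf Z_0)\le x_J$. By (14), the entropy gained by adding one more copy of $\mathsf Z_0$ does not increase with the number of copies. Thus
$$\nu\,\mathsf D(\mathsf Z_0,\mathsf B_1)\le h(\mathsf Z_0+\mathsf B_1)-h(\mathsf Z_0)\le x_J.$$
Given all side variables,
$$\mathsf D(\eta\mathsf Z_0,\mathsf B)=I(Z;\eta Z+B)\overset{(a)}\le I(Z;Z+B_1,\dots,Z+B_\nu)\overset{(b)}\le\nu\,\mathsf D(\mathsf Z_0,\mathsf B_1)\le x_J,$$
where (a) holds because $\eta Z+B=\sum_iu_i(Z+B_i)$, and (b) holds because the $B_i$ are independent. By (15), $\delta_\eta(\mathsf Z_0)\le2x_J$.

Finally, $I(Z+\eta Z';\Xi,\Xi')\le2I(Z;\Xi)$ for an independent copy $(Z',\Xi')$. Therefore
$$\delta_\eta(Z)\le\delta_\eta(\mathsf Z_0)+I(Z;\Xi)\le6J\kappa(Z)+4J\epsilon',$$
by (18) and (20). Let $\epsilon\to0$. ∎

### 3. Converse

Take a code of length $n$ with sum complexity $R$ and relevance at least $\Delta$ at every stage. Put $M=M^T$. We drop the superscript $n$ and divide all information quantities by $n$. Implied constants depend only on $m$ and $T$. Let $G,G'$ be standard Gaussian vectors, independent of each other and of everything else. Put
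$$h_0=\tfrac12\log2\pi e(P+\sigma^2),\qquad h_1=h_0-\Delta.$$

*Step 1: relevance as a gap between two scales.* The component of $Y_t$ orthogonal to $g_t$ is independent of $(M,S_t)$ given $X$. Its information about $X$ is at most $I(X;Y)=O(1)$. Hence
$$\begin{aligned}\Delta&\le I(X;M,S_t)+O(1)\\&\overset{(a)}=h(S_t|M)-h(L_t+N_t|M)+I(X;M,L_t+N_t)+O(1)\\&\overset{(b)}\le h(S_t|M)-h(L_t+G|M)+O(1),\end{aligned}$$
where (a) follows from (4), and (b) uses $|a_t|\ge1$ and data processing through $Y$. Also,
$$\begin{aligned}h(S_t|M)&=I(S_t;L_t+\sigma G|M)+h(S_t|L_t+\sigma G,M)\\&\le I(L_t;L_t+\sigma G|M)+h(b_t^{\mathsf T}X+N_t-\sigma G)\\&=h(L_t+\sigma G|M)+O(1).\end{aligned}$$
Combining the two bounds gives
$$h(L_t+\sigma G|M)-h(L_t+G|M)\ge\Delta-O(1). \tag{21}$$
Since $h(L_t+\sigma G)\le h_0+O(1)$, it follows that
$$h(L_t|M)\le h(L_t+G|M)\le h_1+O(1),\qquad t\in[T]. \tag{22}$$

On the other hand, $h(U,V|M)\ge2h_0-R$. With (22) for $t=1,2$, this proves $R\ge2\Delta-O(1)$. Define $E=R-2\Delta+C_0$, with the constant $C_0$ chosen so that $E\ge1$. Then
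$$h(U,V|M)\ge2h_1-O(E),\qquad h(V|U,M)\ge h_1-O(E),\qquad I(U;V|M)=O(E). \tag{23}$$

*Step 2: independent copies.* We use the sum-difference argument of Katz and Tao [23] in entropy form, as in [18]. Let $V_1,V_2$ be conditionally independent copies of $V$ given $(U,M)$. For $t\ge3$, put
$$D_t=V_1-\lambda_tV_2=(U+V_1)-(U+\lambda_tV_2).$$
With all entropies conditioned on $M$,
$$\begin{aligned}h(D_t)&\overset{(a)}\le h(D_t,V_2)+h(D_t,U+V_1)-h(D_t,V_2,U+V_1)\\&\overset{(b)}=h(V_1,V_2)+h(U+\lambda_tV_2,U+V_1)-h(U,V_1,V_2)\\&\le2h(L_2)+h(L_t)+h(L_3)-h(U,V)-h(V|U)\\&\overset{(c)}\le h_1+O(E),\end{aligned}$$
where (a) is submodularity, (b) uses linear maps of determinant $\pm1$, and (c) follows from (22) and (23).

Let $Z$ have the conditional law of $V$ given a value of $(U,M)$, and let $\mathbb E$ average over that value. Almost surely, $Z$ has finite second moment and finite entropy. We have $\mathbb E\,\delta_{-\lambda_t}(Z)=h(D_t|U,M)-h(V|U,M)=O(E)$. With $\eta=f(\boldsymbol\lambda)$, Lemma 6 gives
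$$\mathbb E\,\delta_\eta(Z)=O\big(s(f)E\big). \tag{24}$$

*Step 3: a small dilate fills the gap.* Put $\varphi(y)=h(Z+yG)$. Two applications of (15) give
$$\varphi(\sigma)-\varphi(0)=\mathsf D(\sigma G,Z)\le\mathsf D(\sigma G,\eta Z+G')+\delta_\eta(Z)+\varphi(1)-\varphi(0).$$
By assumption, $\sigma/|\eta|\le\sqrt P$ and $1/|\eta|\ge\sigma$. Dilating by $1/\eta$ and using (14),
$$\mathsf D(\sigma G,\eta Z+G')\le\mathsf D(\sqrt P\,G,Z+\sigma G')=\varphi\big(\sqrt{P+\sigma^2}\big)-\varphi(\sigma).$$
Therefore
$$\delta_\eta(Z)\ge2\varphi(\sigma)-\varphi(1)-\varphi\big(\sqrt{P+\sigma^2}\big). \tag{25}$$

We average the three terms. Conditioning reduces entropy, so $\mathbb E\varphi(\sqrt{P+\sigma^2})\le h_0+\frac12\log2$. By (22), $\mathbb E\varphi(1)\le h_1+O(1)$. By (21) and (23),
$$\mathbb E\varphi(\sigma)\ge h(V+\sigma G|M)-I(U;V|M)\ge h(V|M)+\Delta-O(E)\ge h_0-O(E).$$
So (25) gives $\mathbb E\,\delta_\eta(Z)\ge\Delta-O(E)$. Comparing with (24), we obtain $\Delta=O(s(f)E)$, which is (6). The bound does not depend on $n$ and passes to the closure of the achievable set. ∎

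## Appendix B: Proofs of Corollaries 2 and 3

For $P=\sigma^6$, the condition in (6) is $\sigma^{-2}\le|f(\boldsymbol\lambda)|\le\sigma^{-1}$.

*Corollary 2, part 1.* For algebraic slopes, Liouville's inequality gives $|f(\boldsymbol\lambda)|\ge e^{-Cs(f)}$ whenever $f(\boldsymbol\lambda)\ne0$. Hence $s_{\boldsymbol\lambda}(\sigma)\ge(\log\sigma)/C$, and Theorem 1 gives the claim.

*Part 2.* Consider polynomials in $d$ algebraically independent slopes, with degree below $k$ in each variable and integer coefficients in $[0,2^k)$. They take $2^{k^{d+1}}$ distinct values in an interval of length $e^{O(k)}$. For large $k$, some difference $f_k$ of two of them therefore satisfies
$$s(f_k)=O(k),\qquad0<|f_k(\boldsymbol\lambda)|\le e^{-k^{d+1}/2}. \tag{26}$$
Take $\sigma=1/|f_k(\boldsymbol\lambda)|$. Then $s(f_k)=O(\Delta^{1/(d+1)})$, and (6) applies.

*Part 3.* Let $d=T-3$. We use the following theorem, due to Nesterenko [21] for $d=1$ and to Mikhailov [24] in general. For almost every $\boldsymbol\lambda\in\mathbb R^d$, there is a constant $C$ such that every nonzero integer polynomial satisfies
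$$|f(\boldsymbol\lambda)|\ge\exp\big(-Cs(f)^{d+1}\big). \tag{27}$$
This gives $s_{\boldsymbol\lambda}(\sigma)\ge((\log\sigma)/C)^{1/(d+1)}$, and (7) yields the upper bound.

For the lower bound, take $k=\lfloor c_1(\log\sigma)^{1/(d+1)}\rfloor$ with $c_1$ small. By (26) and (27), $\sigma^{-1}\le|f_k(\boldsymbol\lambda)|\le\sigma^{-c_2}$ for some $c_2>0$. Let $j$ be the least positive integer with $|f_k(\boldsymbol\lambda)|^j\le\sigma^{-1}$. Then $j$ is bounded and $|f_k(\boldsymbol\lambda)|^j\ge\sigma^{-2}$. Apply (6) to $f_k^j$. ∎

*Corollary 3.* We use two facts about closed formulas.

- A definable subset of $\mathbb R$ is a finite union of points and intervals (Wilkie [25]).
- Let $A\subset(1,2)\times(0,\frac12)$ be definable. Then finitely many points divide $(1,2)$ into open intervals $I$ with the following property. For some continuous $w>0$ on $I$, the strip $\{(\lambda,u):\lambda\in I,\ 0<u<w(\lambda)\}$ is contained in $A$ or disjoint from $A$ (cell decomposition [26]).

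Suppose that the left side of (8) is zero. Put $u=1/\sigma$ and
$$\psi(\lambda,u)=\frac{F(\lambda,1/u)}{\Delta}-2,\qquad\Psi(\lambda)=\limsup_{(\lambda',u)\to(\lambda,0)}\psi(\lambda',u).$$

Let $\lambda=p/q\in(1,2)$ be rational. By Corollary 2, $\psi(\lambda,u)\to0$ as $u\to0$. At the nearby slope $\lambda'=(p+u)/q$, the polynomial $f(x)=qx-p$ takes the value $1/\sigma$. The constants in (6) do not depend on the slopes, so $\Psi(\lambda)\ge c/s(f)>0$.

Now apply the second fact to $A=\{\psi>\epsilon\}$, where $\epsilon>0$. Each interval $I$ contains a rational, so its strip must be disjoint from $A$. Hence $\Psi\le\epsilon$ on $I$, and $\{\Psi>\epsilon\}$ is finite. The definable set $\{\Psi>0\}$ is thus countable, and it contains every rational in $(1,2)$. This contradicts the first fact.

Finally, take $g_t=-\ell_t$, or the choice in Appendix C. The covariances (3) are then closed formulas in $(\lambda,\sigma)$. A closed formula for the region would give one for $R(\Delta)$, contrary to (8). ∎

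## Appendix C: Proof of Remark 2

Choose orthonormal vectors $e_1,\dots,e_T\in\mathbb R^m$ such that $e_2$ is the second coordinate vector and all the others have nonzero first coordinate. Then $e_t^{\mathsf T}\ell_t\ne0$. Put $g_t=\ell_t-2(e_t^{\mathsf T}\ell_t)e_t$.

Write $\operatorname{cov}(X|Y)=vI$, where $v=\sigma^2P/(\sigma^2+P)$. By (3) and (4),
$$\operatorname{cov}(X|Y,Y_t)^{-1}\preceq(v^{-1}+P^{-1})I+4e_te_t^{\mathsf T}.$$
Let $\hat X_t=\mathbb E[X|Y,Y_t]-\mathbb E[X|Y]$, with covariance $K_t=vI-\operatorname{cov}(X|Y,Y_t)$. Since $v^{-1}+P^{-1}\le1$ and $v^2/P\le\sigma^{-2}$,
$$K_t\preceq(v-\tfrac15)e_te_t^{\mathsf T}+\sigma^{-2}I.$$
For $\sigma^2\ge5T$, it follows that $\sum_tK_t\preceq vI$.

Now draw $Y$, and then draw the $Y_t$ independently given $Y$ from their original conditional laws. Evaluate the original linear functions $\mathbb E[X|Y]$ and $\hat X_t$ on these variables. Set
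$$X=\mathbb E[X|Y]+\sum_t\hat X_t+N,$$
where $N\sim\mathcal N(0,vI-\sum_tK_t)$ is independent of the rest. The residual $X-\mathbb E[X|Y]-\hat X_t$ is independent of $(Y,Y_t)$ and has covariance $vI-K_t$. Every triple $(X,Y,Y_t)$ therefore keeps its law, and the region is unchanged. ∎

## Appendix D: Proof of Theorem 4

Let $\gamma_0=1/\operatorname{var}Y$. For $\gamma\ge\gamma_0$, put $Z_\gamma=(\gamma-\gamma_0)Y+B_{\gamma-\gamma_0}$, where $B$ is an independent Brownian motion. These observations form a degraded family with $\operatorname{var}(Y|Z_\gamma)=1/\gamma$. For a finite-valued function $M$ of $Y^n$, define $H_M$ and $q_M$ by
$$H_M(\gamma)=\tfrac1nH(M|Z_\gamma^n),\qquad\frac1{\gamma+q_M(\gamma)}=\tfrac1n\mathbb E\big|Y^n-\mathbb E[Y^n|M,Z_\gamma^n]\big|^2.$$
For any jointly Gaussian observation, the conditional mean of $Y$ is sufficient, and its joint law with $Y$ depends only on the conditional variance. Hence
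$$\tfrac1nI(X^n;M,Y_t^n)=I(X;Y_t)+H_M(\alpha_t)-H_M(\beta_t). \tag{28}$$

The function $q_M$ is nonnegative, and refining $M$ cannot decrease it. It is also nondecreasing in $\gamma$, which is a form of the single-crossing property [27]. Indeed, an independent observation of precision $\delta$ lets a linear update reduce a mean squared error $\mu$ to $(\mu^{-1}+\delta)^{-1}$.

The I-MMSE identity [28] states that the derivative of mutual information with respect to the signal-to-noise ratio is half the minimum mean squared error. Apply it to both terms of $I(M;Z_\gamma^n)=I(Y^n;Z_\gamma^n)-I(Y^n;Z_\gamma^n|M)$. Since $H_M(\gamma)\to0$ as $\gamma\to\infty$,
$$H_M(\gamma)=\frac12\int_\gamma^\infty\Big(\frac1x-\frac1{x+q_M(x)}\Big)dx. \tag{29}$$
The same integral over $[\gamma_k,\gamma_{k+1}]$, with a constant $q$ in place of $q_M$, equals $r_k(q)$.

*Achievability.* We use nested binning, as in [8]. Let $p_1<p_2<\cdots$ be the positive values in the array, and let $p_0=0$. The Gaussian source is successively refinable under squared error [29]. So, for each $\epsilon>0$, there are block descriptions $J^i=(J_1,\dots,J_i)$ with
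$$q_{J^i}(\gamma_0)\ge p_i,\qquad H_{J^i}(\gamma_0)\le\tfrac12\log(1+p_i/\gamma_0)+\epsilon.$$
Monotonicity gives $q_{J^i}(\gamma)\ge p_i$ for all $\gamma\ge\gamma_0$. By (29),
$$0\le H_{J^i}(\gamma)-\tfrac12\log(1+p_i/\gamma)\le\epsilon. \tag{30}$$

Use many independent blocks, and assign a random bit string to each sequence of values of $J_i$. By stage $t$, reveal a prefix of this string of rate
$$\frac12\log\frac{\gamma_k+p_i}{\gamma_k+p_{i-1}}+2\epsilon,$$
where $k$ is the least index with $q_{t,k}\ge p_i$. Reveal nothing if there is no such index. These prefixes grow with $t$. With $q_{t,0}=0$, their total rate is
$$\sum_k\frac12\log\frac{\gamma_k+q_{t,k}}{\gamma_k+q_{t,k-1}}+O(\epsilon)=\sum_kr_k(q_{t,k})+O(\epsilon).$$
Bits can always be sent at an earlier stage, so the cumulative constraints in (9) suffice.

By (30) and Slepian–Wolf random binning, $M^t$ and $Z_{\gamma_k}$ successively determine all $J_i$ with $p_i\le q_{t,k}$, with vanishing error probability. Let $p_i=q_{t,k}$ and $k<K$. With mutual information normalized per source sample, Fano's inequality gives
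$$\begin{aligned}H_{M^t}(\gamma_k)-H_{M^t}(\gamma_{k+1})&=I(M^t;Z_{\gamma_{k+1}}|Z_{\gamma_k})\\&\ge I(J^i;Z_{\gamma_{k+1}}|Z_{\gamma_k})-o(1)\ge r_k(q_{t,k})-o(1).\end{aligned}$$
Sum over $\alpha_t\le\gamma_k<\beta_t$, use (28), and let $\epsilon\to0$.

*Converse.* Given a code, define $q_{t,k}$ by
$$r_k(q_{t,k})=H_{M^t}(\gamma_k)-H_{M^t}(\gamma_{k+1}).$$
Each $r_k$ is continuous and strictly increasing, and $r_K$ is unbounded. By (29), a solution exists and satisfies $q_{t,k}\ge q_{M^t}(\gamma_k)$. For $k<K$, it also satisfies $q_{t,k}\le q_{M^t}(\gamma_{k+1})$. The array is therefore nondecreasing in $k$. It is nondecreasing in $t$ because $q_{M^t}$ is.

The bound $\sum_{l\le t}R_l\ge H_{M^t}(\gamma_1)$ and (28) now give (9). Bounded rates force $q_{T,K}$, and hence the whole array, to be bounded. The set described by (9) is thus closed, which completes the proof. ∎
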